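# Beyond Random Neighborhoods and Stationary Points in Unsupervised Learning for Partial Maximum Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial MaxSAT (PMS) asks for an assignment that satisfies all hard clauses and as many soft clauses as possible. In the U-SAT framework of Ye, Chen, Gao and Wen, a filter with a random neighborhood of size $n_{\min}$ shrinks the optimality gap by the factor $(1-r)^{n_{\min}-1}$, where $r$ is the fraction of optimal assignments. This paper replaces $r$ by $r^\alpha$ with $\alpha<1$, generating each neighbor in expected polynomial time. For clauses of width two, $\alpha=0.791$. An optimum is then found in time $r^{-0.791}$ up to polynomial factors, which improves on Williams's algorithm whenever there are exponentially many optima. Every other instance has an explicit exponent below one. We also strengthen the convergence theorem. For any continuous network and any filter, $\widetilde O(hn\epsilon^{-3})$ filter calls on $h$ instances with $n$ variables give a locally optimal policy. This count is tight up to logarithms.

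## 1 Introduction

Unsupervised methods for combinatorial optimization train a network to output a distribution with small expected cost [2]. MCPG [3] and U-SAT [1] pass each sample through a filter, which replaces it by the best point of a neighborhood. Two theorems support U-SAT. The filter theorem [1, Theorem 2] bounds solution quality, and the convergence theorem [1, Theorem 3] bounds the gradient of the training loss. This paper improves both.

The filter theorem needs about $1/r$ neighbors to take effect, which is the cost of blind sampling. Earlier work on beating this cost falls into two groups. The first treats optimization but ignores $r$. Williams [4] solves Max-2-SAT in time $2^{\omega n/3}$, where $\omega$ is the matrix multiplication exponent, and smaller savings are known for sparse MaxSAT [5]. The second uses $r$ but treats satisfiability only. A $k$-CNF can be solved in time $r^{-(1-1/k)}$ [6]; see also [7]. Combining [4] with Tětek's triangle algorithm [8] gains only a factor $S^{\omega-2}$ from the presence of $S$ optima.

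The convergence theorem, like the analysis in [9], gives a rate of order $\log\tau/\sqrt\tau$ after $\tau$ steps, plus a bias from Markov chain sampling. Variance reduction reaches gradient norm $\epsilon$ with $O(\epsilon^{-3})$ samples [10]. With $d$ parameters and uniformly bounded importance-weight variance, $\widetilde O(d\epsilon^{-2})$ samples suffice [11]. These results require a smooth policy and certify only a small gradient. A logistic output can have a small gradient merely because it has saturated at a poor assignment.

**Contributions.** The paper has three results.

- **A polynomially stronger filter.** The filter theorem holds with $r^\alpha$ in place of $r$. For width two, $\alpha=\omega/3$, so $S$ optima gain a factor $S^{\omega/3}$. Here $r$ may also be measured under a trained policy.
- **Local optimality without regularity.** Training needs no bound on the score, no smoothness and no spectral gap, and its conclusion is stronger than stationarity.
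- **A matching lower bound.** The number of filter calls needed for that conclusion is determined up to logarithms in $h$, $n$ and $\epsilon$.

The main new step is Lemma 1, which joins multilevel splitting [12] to Williams's method. For wide clauses we use Schuler's branching [13], and the switching lemma as in [14]. The training method adapts recursive gradient estimation [15, 16] and Ekeland's principle [17]. The lower bound combines a hidden path [18] with the change of measure used for bandits [19].

## 2 Preliminaries

An instance has $n\ge2$ variables $x\in\{-1,1\}^n$ and $m\ge2$ clauses, none of which repeats a variable. The clauses have positive integer weights with sum $W$. Let $f(x)$ be the total weight of the violated clauses, $f^*$ its minimum and $\mathcal X^*$ the set of minimizers. We keep the exact penalty condition of [1].

**Assumption 1.** *The hard clauses are satisfiable, and the least hard weight $w_{\min}$ exceeds the cost of every feasible assignment.*

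Set $w_{\min}=\infty$ if there is no hard clause. Then $f^*<w_{\min}$, and $f(x)<w_{\min}$ implies that $x$ is feasible.

The policy $p_\theta$ is a product distribution with marginals $\mu_i(\theta)=P(x_i=1)$. Its loss is $\mathcal L(\theta)=\mathbb E_{p_\theta}f$. A filter is a map $\mathcal T$ with $f(\mathcal T(x))\le f(x)$, where equality forces $\mathcal T(x)=x$.

In [1, Theorem 2], $\mathcal T(x)$ is the best of $x$ and at least $n_{\min}-1$ uniform points. With $r=|\mathcal X^*|/2^n$, the cost bound stated there holds with probability at least $t\delta$, and its right side is

$$\frac{(1-r)^{n_{\min}-1}(\mathcal L(\theta)-f^*)}{(1-t)(1-\delta)}.\tag{1}$$

Let $k$ be the largest clause width and $k_*=\min\{k,\lceil2\log_2m\rceil\}$. Let $D$ be the largest number of clauses of width at least three that contain one variable. Let $D_s$ be the same count for soft clauses only.

Fix $\omega\in[2,3)$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. The value $2.372$ is admissible [20]. Put $\kappa=1-\omega/3$. "Polynomial" and $O^*(\cdot)$ refer to $n$ and $W$, and a coin of prescribed bias has unit cost.

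## 3 Methodology

This section describes the sampler that generates neighborhoods, its extension to wide clauses, and the training process.

### 3.1 Sampling by splicing

A *splice* of three assignments $u,v,w$ is an assignment

$$(u_1,\dots,u_a,\ v_{a+1},\dots,v_b,\ w_{b+1},\dots),\qquad 0\le a\le b.$$

Given a product distribution and $\sigma\in(0,1]$, the routine $\texttt{Splice}(\sigma)$ draws three independent lists of $\lceil6n\sigma^{-1/3}\rceil$ assignments to the free variables. It returns the splice of least cost, over all cuts $a,b$ and all choices of one assignment from each list.

**Algorithm 1** One trial

**Input:** a partition $I_1,\dots,I_q$ of the variables, and a product distribution $\pi$ giving each value of each variable probability at least $1/(2n)$.

1. Put $\ell=\lceil n\log_2(2n)\rceil$. Draw $j\in[q]$ and $\sigma\in\{1,2^{-1},\dots,2^{-\ell}\}$ uniformly, and draw $x\sim\pi$.
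2. With probability $1-\sigma^{\omega/3}$, return $x$.
3. Otherwise fix the variables outside $I_j$ as in $x$, and return $\texttt{Splice}(\sigma)$.

The partition is chosen so that each clause has at most two variables in each block. The sampler returns the best of $32(\ell+1)$ independent trials and one ordinary sample.

### 3.2 Wide clauses

For the uniform distribution, two changes remove the need to partition the hard clauses. Each trial first shortens the clauses to width $k_*$ by random branching. Step 3 then divides the feasible set into subcubes by a decision tree and calls $\texttt{Splice}$ on each. Appendix B gives the details.

### 3.3 Training in the space of marginals

Consider $h$ instances, each with at most $n$ variables and total weight at most $W$. Fix their filters and put $F_j=f_j\circ\mathcal T_j$. Let $G_j(\mu)$ be the mean of $F_j$ under the product distribution with marginals $\mu$. Write $p^j_\theta$ and $\mu^j(\theta)$ for the policy and its marginals on instance $j$. Define

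$$L(\theta)=\frac1h\sum_jG_j(\mu^j(\theta)),\qquad \operatorname{dist}(\theta,\vartheta)=\frac1h\sum_j\|\mu^j(\theta)-\mu^j(\vartheta)\|_1.$$

Let $\Theta$ be the parameter set. Let $\mathcal N(\theta)$ consist of all $\vartheta\in\Theta$ with $p^j_\vartheta(x)\le e\,p^j_\theta(x)$ for every $j$ and $x$.

**Algorithm 2** Training process

**Input:** $\theta=\theta_0$, $\epsilon\in(0,W]$ and $\eta\ge0$. Put $\rho=\epsilon/(32W)$.

1. For each $j$, set an anchor $a^j=\mu^j(\theta)$ and compute a fresh estimate $g^j$ of $\nabla G_j(a^j)$.
2. Replace $\theta$ by a minimizer of
$$\frac1h\sum_j\langle g^j,\mu^j(\vartheta)\rangle+\frac\epsilon2\operatorname{dist}(\theta,\vartheta)+\eta\|\vartheta-\theta\|$$
over the region $\{\vartheta\in\Theta:\max_j\|\mu^j(\vartheta)-a^j\|_1\le2\rho\}$.
3. For each $j$ with $\|\mu^j(\theta)-a^j\|_1\ge\rho$, move $a^j$ to $\mu^j(\theta)$ and update $g^j$. If an anchor moved, go to step 2.
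4. Sample from each $p^j_\theta$ and form the importance-sampling estimate $\hat L$ on $\mathcal N(\theta)$. If some $\vartheta\in\mathcal N(\theta)$ has $\hat L(\vartheta)\le\hat L(\theta)-\epsilon/2$, set $\theta=\vartheta$ and go to step 1. Otherwise output $\theta$.

Appendix D specifies the estimators.

## 4 Theoretical analysis

We state the guarantees for the sampler, the filter and the training process in that order. The proofs are in the appendices.

### 4.1 Sampler

**Theorem 1.** *Let Assumption 1 hold, and let $\pi$ be a product distribution. There is a sampler with polynomial expected running time whose output $Y$ satisfies*

$$P(f(Y)\le z)\ \ge\ \pi(f\le z)^{\alpha}\qquad\text{for every }z<w_{\min}.$$

*For a constant $c>0$ depending only on $\omega$, one may take:*

*(a) $\alpha=\omega/3$, if $k\le2$;*

*(b) $\alpha=1-c/(1+k\sqrt D)$, for every instance;*

*(c) $\alpha=1-c/\big(k_*(1+k_*\sqrt{D_s})\big)$, for every instance when $\pi$ is uniform.*

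Case (a) covers the MaxCut and clique instances of [1]. The synthetic instances there have $D_s=0$, as does the usual encoding of dominating set. For these, case (c) gives $\alpha=1-c/k_*$.

### 4.2 Filter function $\mathcal T$

Let $\mathcal T(x)$ be the best of $x$ and $n_{\min}-1$ independent outputs of the sampler, with ties resolved in favor of $x$.

**Theorem 2.** *Let $\pi$ and $\alpha$ be as in Theorem 1, and put $r=\pi(\mathcal X^*)$. One filter call takes expected time $O^*(n_{\min})$. For $t\in(0,1)$, with probability at least $t$ over $x\sim p_\theta$ and $\mathcal T$,*

$$f(\mathcal T(x))-f^*\le\frac{(1-r^{\alpha})^{n_{\min}-1}(\mathcal L(\theta)-f^*)}{1-t}.\tag{2}$$

*On this event, $\mathcal T(x)$ is feasible if the right side is less than $w_{\min}-f^*$. Moreover, $\mathcal T(x)$ is optimal with probability at least $1-(1-r^\alpha)^{n_{\min}-1}$.*

Compared with (1), the neighborhood size needed for a given gap reduction falls from order $r^{-1}$ to order $r^{-\alpha}$. For width two, an optimum is found with constant probability in time

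$$O^*\big((2^n/|\mathcal X^*|)^{\omega/3}\big).$$

With $2^{n/2}$ optima, for example, this is $2^{0.396n}$. Sampling takes $2^{0.5n}$, and [4] takes $2^{0.791n}$.

A smaller exponent in case (a) would improve Williams's worst-case bound. A single $\alpha<1$ for all instances would solve CNF-SAT in randomized time $O^*(2^{\alpha n})$.

### 4.3 Convergence of training

Let $\Theta\subseteq\mathbb R^d$ be closed, and assume only that the maps $\mu^j$ are continuous. Take any $\eta>0$, or $\eta=0$ if $\Theta$ is compact. Put $\Delta=L(\theta_0)-\inf L$.

**Theorem 3.** *For any filters and any $\delta\in(0,1/2)$, the following holds with probability at least $1-\delta$. Algorithm 2 stops after*

$$O\left(hn\,\frac{W^2}{\epsilon^2}\Big(1+\frac\Delta\epsilon\Big)\log\frac{hnW}{\epsilon\delta}\right)$$

*filter calls, and its output $\theta$ satisfies*

$$L(\vartheta)\ge L(\theta)-\epsilon\operatorname{dist}(\theta,\vartheta)-\eta\|\vartheta-\theta\|\quad\text{if }\max_j\|\mu^j(\vartheta)-\mu^j(\theta)\|_1\le\rho,\tag{3}$$

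$$L(\vartheta)\ge L(\theta)-\epsilon\quad\text{if }\vartheta\in\mathcal N(\theta).\tag{4}$$

The count does not depend on $d$, on $\eta$, or on any regularity constant of the network.

Suppose that $\Theta=\mathbb R^d$ and $\|\nabla_\theta\log p^j_\theta(x)\|\le M$, as in [1]. Then (3) gives $\|\nabla L(\theta)\|\le M\epsilon/2+\eta$. Thus $N$ filter calls give $\|\nabla L\|^2=\widetilde O(N^{-2/3})$, with no bias term. By (4), $\theta$ also minimizes $L$ to within $\epsilon$ on the whole ball of radius $1/M$.

Condition (3) remains informative under saturation. For freely adjustable marginals, $\eta=0$ and a deterministic policy, it says that no single flip lowers a filtered cost by more than $\epsilon$.

**Theorem 4.** *There is a constant $c'>0$ with the following property. Let $n$ be large, $h\ge1$ and $1/n\le\epsilon\le c'/\log n$. There are $h$ instances with $W=1$ and a continuous policy on $[0,1]^h$ such that every algorithm achieving (3) with $\eta=0$ and probability $2/3$, for all filters given as oracles, needs*

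$$\Omega\big(hn/(\epsilon\log n)^3\big)$$

*expected calls for some filters.*

## 5 Conclusion

Splicing random assignments replaces the rate $r$ in the U-SAT filter theorem by $r^\alpha$. Training in the space of marginals removes the regularity assumptions of the convergence theorem and gives local optimality with a nearly optimal number of filter calls.

The results have limitations. The sampler has a large polynomial overhead and has not been tested experimentally. Cases (b) and (c) do not improve on [5] for a unique optimum, or on [6] for pure $k$-SAT. Their gain is the dependence on $r$ in the presence of soft clauses. Theorem 3 counts filter calls and does not bound the work of searching over network parameters in steps 2 and 4. For gradient norm alone with a smooth policy, the exponent three was already known [10], and Theorem 4 does not address that weaker criterion.

## A Analysis of one trial

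Throughout this appendix, $\pi$ is a product distribution on at most $n$ variables, with all one-variable probabilities at least $1/(2n)$.

**Lemma 1.** *If $\pi(A)\ge\sigma$, then with probability at least $1/2$ the lists of $\texttt{Splice}(\sigma)$ have a splice in $A$.*

*Proof.* Put $\lambda=\sigma^{1/3}$. Fix a prefix given which $A$ has probability $y>0$, and reveal a random continuation one variable at a time. The conditional probability of $A$ is a martingale that ends in $\{0,1\}$. One step multiplies it by at most $2n$.

Stop when it is at least $\min\{1,y/\lambda\}$, or at the last variable. The stopped value is at most $2ny/\lambda$ if this level is reached, and is zero otherwise. Its mean is $y$, so the level is reached with probability at least $\lambda/(2n)$. A list of $\lceil6n/\lambda\rceil$ independent continuations therefore contains one that reaches it, except with probability $e^{-3}$.

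Apply this to the three lists in turn, starting from the empty prefix. Each list is independent of the prefix selected from the earlier lists. With probability at least $1-3e^{-3}>1/2$, we obtain successive prefixes whose conditional probabilities are at least $\lambda^2$, $\lambda$ and $1$. Completing the last prefix by the rest of the third sample gives a splice in $A$. □

**Lemma 2** (Williams's method [4])**.** *Suppose that every clause not already satisfied has at most two free variables. Then $\texttt{Splice}(\sigma)$ runs in time $O^*(\sigma^{-\omega/3})$.*

*Proof.* Let $N$ be the list size, and fix one of the $O(n^2)$ pairs of cuts. Each remaining clause meets at most two of the three intervals. The cost of a splice is therefore

$$f_{12}(u,v)+f_{23}(v,w)+f_{13}(u,w),$$

with integer terms in $[0,W]$.

Multiply the $N\times N$ matrices $(\xi^{f_{12}(u,v)})$ and $(\xi^{f_{23}(v,w)})$ over $\mathbb Z[\xi]$. The lowest degree in entry $(u,w)$ is $\min_v(f_{12}+f_{23})$. Add $f_{13}$, select the best pair $(u,w)$, and scan for $v$. The total time is $O^*(N^\omega)$. □

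For a partition $I_1,\dots,I_q$, let $\sigma_j(x)$ be the probability of $A$ given the coordinates of $x$ outside $I_j$.

**Lemma 3.** *If $\pi(A)=r>0$, then $\frac1q\sum_j\mathbb E\,\sigma_j^{1-\kappa}\ge r^{1-\kappa/q}$.*

*Proof.* Let $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. For a nonnegative function of independent blocks, subadditivity of entropy [21, Chapter 4] states that $\operatorname{Ent}Z\le\sum_j\mathbb E\operatorname{Ent}_jZ$, where $\operatorname{Ent}_j$ averages over block $j$ only. Taking $Z=1_A$ gives

$$\log(1/r)\le\sum_j\mathbb E[\log(1/\sigma_j)\mid A].$$

Also $\mathbb E\,\sigma_j^{1-\kappa}=r\,\mathbb E[\sigma_j^{-\kappa}\mid A]$. Jensen's inequality for the exponential, averaging over $j$ and $x\in A$, gives the claim. □

**Lemma 4.** *Suppose that each clause has at most two variables in each block. Let $A=\{f\le z\}$ and $r=\pi(A)$. Algorithm 1 has polynomial expected running time and returns a point of $A$ with probability at least $r^{1-\kappa/q}/(4(\ell+1))$.*

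*Proof.* Step 3 is entered with probability $\sigma^{\omega/3}$, so Lemma 2 gives the time bound.

Fix $j$ and $x$ with $\sigma_j(x)>0$. Since $\sigma_j(x)\ge(2n)^{-n}$, one of the $\ell+1$ choices of $\sigma$ satisfies $\sigma\le\sigma_j(x)<2\sigma$. If any splice lies in $A$, so does the best one. By Lemma 1, the conditional probability of success is at least

$$\frac1{\ell+1}\Big(\frac{\sigma_j(x)}2\Big)^{\omega/3}\cdot\frac12\ \ge\ \frac{\sigma_j(x)^{1-\kappa}}{4(\ell+1)}.$$

Average over $j$ and $x$, and apply Lemma 3. □

**Lemma 5.** *A partition as in Lemma 4, with $q=\max\{1,\lceil3k\sqrt D\rceil\}$ possibly empty blocks, can be found in expected polynomial time.*

*Proof.* If $D=0$, use one block. Otherwise color the variables independently and uniformly with $q$ colors. A triple of variables in a common clause is monochromatic with probability $q^{-2}$. It meets at most $3Dk^2/2$ such triples, counting itself.

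The symmetric local lemma requires the product of these two numbers to be at most $1/e$, and here it is at most $1/6$. The Moser–Tardos algorithm [22] therefore finds a coloring with no such monochromatic triple in expected polynomial time. □

## B Wide clauses

Here $\pi$ is uniform and $A=\{f\le z\}$ with $z<w_{\min}$. Thus $A$ is the set of feasible points of soft cost at most $z$.

### B.1 Width at most $k_*$

The *canonical decision tree* of a CNF repeatedly takes the first clause not yet satisfied and queries its free variables. It rejects if that clause is violated, and accepts when all clauses are satisfied.

We use the switching lemma [23] in the following form. Let a CNF have width at most $k_*$. Independently leave each variable free with probability $\beta$, and otherwise assign it uniformly. Then the canonical tree has depth at least $s$ with probability at most $(C_0\beta k_*)^s$, where $C_0$ is an absolute constant.

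Apply Lemma 5 to the soft clauses only, with $q_0=\max\{1,\lceil3k_*\sqrt{D_s}\rceil\}$ blocks. Refine this partition by giving each variable an independent uniform label in $[q_1]$, where $q_1=\lceil4C_0k_*\rceil$.

Run Algorithm 1 on the resulting $q_0q_1$ blocks, with step 3 modified. After fixing the outside variables, build the canonical tree of the hard clauses. Call $\texttt{Splice}(\sigma)$ on the subcube of each accepting leaf and return the best result. Return $x$ if there is no such leaf.

*Running time.* Condition on the chosen original block, the chosen label and the values outside that original block. The restriction inside it is then the one in the switching lemma, with $\beta=1/q_1$. The expected number of leaves is at most $\sum_{s\ge0}2^s4^{-s}=2$. The tree is independent of $\sigma$ and of the coin in step 2. Lemma 2 applies at each accepting leaf, so the expected time is polynomial.

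*Success.* If $\sigma_j(x)\ge\sigma$, then by averaging, $A$ has density at least $\sigma$ in some accepting leaf. The success argument of Lemma 4 therefore applies to each fixed refined partition. The trial succeeds with probability at least

$$\frac{\pi(A)^\alpha}{4(\ell+1)},\qquad\alpha=1-\frac\kappa{q_0q_1}.\tag{5}$$

### B.2 Arbitrary width

Suppose that $k>k_*$, so that $2^{k_*}\ge m^2$. While some clause has width greater than $k_*$, take the first such clause and let $C$ be the disjunction of its first $k_*$ literals. Branch at random:

- With probability $1-1/m$, replace the clause by the *hard* clause $C$.
- With probability $1/m$, set all literals of $C$ to false and simplify.

The feasible sets of the terminal instances partition the original feasible set. Soft costs are preserved on them, counting emptied soft clauses as constants. The parameter $D_s$ does not increase. Run the trial of B.1 on the terminal instance that is reached.

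A path uses the first branch at most $m$ times. Suppose that the path to a terminal instance $u$ uses the second branch $s_u$ times. Its probability is at least $(1-1/m)^mm^{-s_u}\ge m^{-s_u}/4$.

Let $r_u$ be the density, in the subcube of $u$, of its feasible points of soft cost at most $z$. Then $\pi(A)=\sum_u2^{-k_*s_u}r_u$. Since $1/2\le\alpha\le1$,

$$\sum_um^{-s_u}r_u^\alpha\ge\sum_u\big(2^{-k_*s_u}r_u\big)^\alpha\ge\pi(A)^\alpha.$$

By (5), the whole trial succeeds with probability at least $\pi(A)^\alpha/(16(\ell+1))$.

## C Filter function $\mathcal T$

### C.1 Proof of Theorem 1

*Proof.* Put $r=\pi(f\le z)$. In cases (a) and (b), run the trials with each one-variable probability $\pi_i(\cdot)$ replaced by $(1-1/n)\pi_i(\cdot)+1/(2n)$. Every event keeps at least a fraction $(1-1/n)^n\ge1/4$ of its probability. Use one block in case (a), and the partition of Lemma 5 in case (b). In case (c), use Appendix B.

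In each case one trial succeeds with probability at least $r^\alpha/(16(\ell+1))$. Here $\alpha\ge2/3$, and $\alpha$ is at most the stated exponent if $c$ is small enough. The best of $32(\ell+1)$ trials and one sample from $\pi$ fails with probability at most $(1-r)e^{-2r^\alpha}$.

This is at most $1-r^\alpha$. If $r^\alpha\le1/2$, use $e^{-2y}\le1-y$ on $[0,1/2]$. Otherwise use $(1-r)/e\le\alpha(1-r)\le1-r^\alpha$. □

### C.2 Proof of Theorem 2

*Proof.* Let $E$ be the event that none of the sampled neighbors is optimal. Theorem 1 with $z=f^*$ gives $P(E\mid x)\le(1-r^\alpha)^{n_{\min}-1}$, which proves the last assertion. Also

$$0\le f(\mathcal T(x))-f^*\le(f(x)-f^*)1_E.$$

Taking expectations and applying Markov's inequality proves (2). Feasibility follows whenever $f(\mathcal T(x))<w_{\min}$. □

## D Convergence analysis

### D.1 Estimators

We omit the instance index. Let $\nabla_iF(x)$ be the value of $F$ with $x_i=1$ minus its value with $x_i=-1$. Since $G$ is multilinear,

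$$\partial_iG=\mathbb E\,\nabla_iF,\qquad\partial_i\partial_lG=\mathbb E\,\nabla_i\nabla_lF.$$

We have $|\nabla_iF|\le W$ and $|\nabla_i\nabla_lF|\le2W$. Hence

$$\|\nabla G(\mu)-\nabla G(\mu')\|_\infty\le2W\|\mu-\mu'\|_1.\tag{6}$$

Put $\Lambda=\log(100hnW/(\epsilon\delta))$, $b_0=\lceil17\Lambda/\rho^2\rceil$ and $b_1=\lceil17\Lambda/\rho\rceil$.

A *fresh estimate* at $a$ averages $b_0$ independent vectors $(\nabla_iF(x))_i$, where $x$ is drawn from the product distribution with marginals $a$.

An *update* from $a$ to $a'$ adds the average of $b_1$ independent copies of

$$\|a'-a\|_1\operatorname{sign}(a'_l-a_l)\,(\nabla_i\nabla_lF(x))_i.$$

Here $l$ is drawn with probability proportional to $|a'_l-a_l|$. Independently, $u$ is uniform on $[0,1]$, and $x$ is drawn from the product distribution with marginals $a+u(a'-a)$. The mean of this vector is $\nabla G(a')-\nabla G(a)$, and its entries are at most $4\rho W$ in absolute value.

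Each sampled vector of either kind costs at most $2n$ filter calls. After $\lceil1/\rho\rceil$ updates, the next anchor move uses a fresh estimate. Call a fresh estimate together with its updates an *epoch*.

**Lemma 6.** *Given the past, an epoch has $\|g-\nabla G(a)\|_\infty\le\epsilon/8$ throughout, except with probability $2ne^{-\Lambda}$.*

*Proof.* Each coordinate of the error is a martingale in the individual samples. The squares of its increment bounds sum to at most

$$\frac{4W^2}{b_0}+\frac2\rho\cdot\frac{64\rho^2W^2}{b_1}\le\frac{8\rho^2W^2}\Lambda.$$

Apply the maximal Azuma inequality at $\epsilon/8=4\rho W$ and sum over coordinates. □

**Lemma 7.** *In step 4, $O((n+\Lambda)/\rho^2)$ samples per instance give $|\hat L-L|\le\epsilon/8$ on $\mathcal N(\theta)$, except with probability $he^{-\Lambda}$.*

*Proof.* The estimator averages the functions $Fp_\vartheta/p_\theta$ and is unbiased on $\mathcal N(\theta)$. On the support of $p_\theta$, these functions are pointwise limits of $[0,3W]$-valued functions $F(x)e^{\psi(x)}$ with $\psi$ affine. Comparing such a function with a threshold either is trivial or amounts to comparing $\psi(x)$ with a threshold. This class therefore has pseudo-dimension at most $n+1$.

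For a $[0,B]$-valued class of pseudo-dimension $v$, averages of $b$ samples have uniform error $O(B\sqrt{(v+\Lambda)/b})$, except with probability $e^{-\Lambda}$ [24]. The bound passes to pointwise limits. Sum over instances. □

### D.2 Proof of Theorem 3

*Proof.* The region in step 2 is closed and contains the current point. A minimizer exists by continuity, together with coercivity or compactness.

Consider the run up to the first failure of the bounds in Lemmas 6 and 7. By (6), $\|g^j-\nabla G_j\|_\infty\le\epsilon/4$ on the $\ell_1$ ball of radius $2\rho$ about $a^j$ in the cube. Integrating along segments shows that any $\vartheta,\vartheta'$ in the region of step 2 satisfy

$$\Big|L(\vartheta')-L(\vartheta)-\frac1h\sum_j\langle g^j,\mu^j(\vartheta')-\mu^j(\vartheta)\rangle\Big|\le\frac\epsilon4\operatorname{dist}(\vartheta,\vartheta').\tag{7}$$

*Counting.* Let $\theta^+$ be the minimizer in step 2. Comparing it with $\theta$ and using (7) gives

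$$L(\theta^+)\le L(\theta)-\frac\epsilon4\operatorname{dist}(\theta,\theta^+).$$

The marginals of all instances therefore travel a total $\ell_1$ distance of at most $4h\Delta/\epsilon$ in these steps. Each anchor move accounts for distance at least $\rho$, so there are at most $4h\Delta/(\epsilon\rho)$ moves.

Each jump in step 4 lowers $L$ by at least $\epsilon/4$, so there are at most $4\Delta/\epsilon$ jumps. There are thus at most $h(1+8\Delta/\epsilon)$ epochs and $1+4\Delta/\epsilon$ executions of step 4.

Since $\Delta,\epsilon\le W$, a union bound shows that a first failure occurs with probability at most $\delta$. Without a failure the algorithm stops, having made $O(hn\Lambda\rho^{-2}(1+\Delta/\epsilon))$ filter calls.

*The output.* At termination each $\mu^j(\theta)$ is within $\rho$ of its anchor. Every $\vartheta$ in (3) was therefore admissible in the last minimization. Minimality, the triangle inequality and (7) give (3). The stopping rule in step 4 and Lemma 7 give (4). □

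For the gradient bound stated after Theorem 3, fix an instance and a unit vector $v$. The score bound gives, for every $x$,

$$\sum_i\frac{x_i\,\partial_v\mu_i}{\mu_i(1-\mu_i)}=\partial_v\log p_\theta(x)-\partial_v\log p_\theta(-x)\le2M.$$

Choosing the signs $x_i$ yields $\|\partial_v\mu\|_1\le M/2$. Differentiating (3) now gives $\|\nabla L(\theta)\|\le M\epsilon/2+\eta$.

## E Proof of Theorem 4

*Proof.* Write bits as on and off. Put

$$b=\lfloor n/4\rfloor,\qquad a=\lceil\log_2b\rceil,\qquad s=a+2,\qquad T=\lfloor1/(8\epsilon s)\rfloor.$$

For small $c'$ we have $T\ge1$.

*The policy.* Each instance has the following variables:

- a special variable, which the policy keeps off;
- two banks of $b$ selectors;
- $T$ registers of $2a$ bits;
- the remaining variables, at least $n/4-1$ in number, which the policy makes fair coins.

Give the labels in $[b]$ distinct register codes with exactly $a$ bits on. Embed the complete $b$-ary tree of depth $T$ in the cube of selectors and registers, with the root at the all-off vertex. To pass to child $i$ at level $l$, turn on selector $i$ in bank $l\bmod2$, write the code of $i$ into register $l$ one bit at a time, and turn the selector off.

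Each tree edge becomes a path of $s$ cube edges. The registers and the active selector determine the position on the tree, so this is an embedding. Let $\theta_j\in[0,1]$ move the marginals of instance $j$ along a continuous walk covering the tree.

*The filters.* The only clause is a soft unit clause asking for the special variable to be on. For each instance independently, choose a uniform leaf $y$. Put $V(v)=1/4+2\epsilon\,d_{\rm tree}(v,y)$ at cube vertices of the tree, with distance counted in cube edges. Put $V=1/2$ elsewhere. Then $V\in[1/4,3/4]$.

For each vertex $v$ and each value of the coins, draw an independent Bernoulli variable with mean $V(v)$. The filter turns the special variable on when this draw is zero, and otherwise changes nothing. It is a valid filter, and $F$ equals the draw whenever the special variable is off. We may assume that all queries are distinct and have that variable off.

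Fix one instance. By Hoeffding's inequality, with probability at least $0.99$ the average over the coins is within $\epsilon/4$ of $V(v)$ at every vertex. The loss of this instance then decreases toward $y$ at rate at least $3\epsilon/2$ along every edge. In that case (3) forces the output to be $y$.

*The query count.* For the analysis, append $N_0=\lfloor10^{-4}b/(\epsilon s)^2\rfloor$ fictitious queries at the output if it is a leaf. Answer them by fresh Bernoulli draws.

Define the *match* $c(v)$ of a vertex as follows. Take the lower end of the tree edge containing $v$, or $v$ itself if it is a node, and count its initial labels that agree with $y$. The root and vertices off the tree have match zero. If $|v|$ is the distance from the root, then

$$d_{\rm tree}(v,y)=|v|+Ts-2\min\{|v|,s\,c(v)\}.$$

Fix $l\in[T]$, and stop at the $N_0$-th query with match at least $l-1$, or at the end of the run. Let $E_l$ be the event that more than $N_0/2$ of these queries have match at least $l$.

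Compare with the experiment in which $c(v)$ is replaced by $\min\{c(v),l-1\}$ in the definition of $V$. There the transcript is independent of the labels $y_l,\dots,y_T$. Markov's inequality gives $P(E_l)\le2/b$ in this experiment. Also, each query with match at least $l-1$ satisfies

$$\mathbb E\,(c(v)-l+1)^2\le\sum_{i\ge1}(2i-1)b^{-i}\le2/b.$$

The Bernoulli means in the two experiments lie in $[1/4,3/4]$ and differ by at most $4\epsilon s(c(v)-l+1)_+$. By the chain rule, the relative entropy of the modified joint law of leaf and transcript with respect to the true law is at most

$$N_0\cdot\tfrac{16}3\cdot16\epsilon^2s^2\cdot\tfrac2b<0.02.$$

Pinsker's inequality gives $P(E_l)\le2/b+0.1$ in the true experiment.

Hence, with probability at least $2/3-0.01-0.1-2/b\ge1/2$, the output is $y$ and $E_l$ fails. The appended queries then ensure that $N_0$ queries of match at least $l-1$ occur. At least $N_0/2$ of them have match exactly $l-1$. These are real queries, because the appended ones have match $T$.

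Summing over $l$ and over instances, the expected number of calls is at least

$$hTN_0/4=\Omega\big(hn/(\epsilon\log n)^3\big).$$

Some fixed choice of filters attains this average. □
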